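\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bV}{\bar V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Limit and Convergence Rate of Data Privacy under Multiple $\rho$-Recoverable Query Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holding finite-valued data gives a querier $n$ conditionally independent responses, each of which equals a given $k$-valued function of the data with probability at least $\rho$. Privacy is the querier's least probability of error in guessing the data. For every distribution of the data and every $\rho$ in the nontrivial range $1/k<\rho<1$, we determine the limit of maximum privacy as $n\to\infty$ and the exponent of convergence. For $\rho\le0.5$, the limit was left open by Nageswaran and Narayan. When $1/\rho$ is not an integer, we determine the distance to the limit up to a factor $1+o(1)$ and attain it by an explicit scheme. For $\rho>0.5$ and all large $n$, we show that the scheme of Nageswaran and Narayan is exactly optimal if $k$ is even, and is not optimal if $k$ is odd.
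\end{abstract}

\section{Introduction}

Suppose that a querier is entitled to a noisy version of $f(X)$, where $X$ is a user's data, a finite-valued random variable (rv) with known probability mass function (pmf), and $f$ takes $k$ values. The query is made $n$ times. The user's responses are conditionally independent given $X$, and each must be correct with probability at least $\rho$. The largest probability of error in estimating $X$ that the user can force on the querier is the $\rho$-privacy $\pi_n(\rho)$.

Nageswaran and Narayan~\cite{NN19} introduced this model, found $\pi_1(\rho)$, and bounded $\pi_n(\rho)$ for $n\ge2$. For $\rho>0.5$ their bounds identify the limit of $\pi_n(\rho)$ and the exponent of convergence, but leave a factor of at least two in the distance to the limit. For $\rho\le0.5$ their upper bound is $\pi_1(\rho)$ for every $n$, and in general it stays a fixed distance above their lower bound. They asked how good this upper bound is. They also asked whether their schemes can be outperformed by responses that use the pmf of $X$, or that depend on $X$ through more than $f(X)$.

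We answer these questions for large $n$, in the nontrivial range $1/k<\rho<1$. First, we prove a converse, valid for every $n$, which shows that the block scheme of~\cite{NN19} attains the limit of $\pi_n(\rho)$ (Theorem~\ref{thm:limit}). Next, we find the exponent $E$ at which the limit is approached. If $1/\rho$ is not an integer, we find the distance to the limit up to a factor $1+o(1)$; its order is $n^{-1/2}e^{-nE}$ (Theorem~\ref{thm:rate}). For $\rho>0.5$ and large $n$, we obtain $\pi_n(\rho)$ exactly when $k$ is even, and obtain one further term of its expansion when $k$ is odd (Theorem~\ref{thm:high}). If $1/\rho$ is an integer dividing $k$, then $E=\infty$, and we determine the superexponential rate (Theorem~\ref{thm:div}). If $1/\rho$ is an integer not dividing $k$, we obtain only the limit and the exponent.

The reasoning is as follows. A good scheme has to group the values of $f$ into blocks of size at most $\lfloor1/\rho\rfloor$ and hide every member of a block behind one leading member. Any further privacy comes from confusing two blocks, and a block can be confused at the best exponent with only one other. Finally, the leading member of a block can move probability of order $1/n$ toward the partner block without uncovering the members hidden behind it. The largest admissible move fixes the constant in Theorem~\ref{thm:rate}.

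Our constructions combine two ideas of~\cite{NN19}, namely its blocks for $\rho\le0.5$ and its pairs for $\rho>0.5$. Later work on recoverability treats list privacy for one response~\cite{NN23} and privacy of the data distribution~\cite{Nag23}; we know of no later improvement of the bounds on $\pi_n(\rho)$. The probability of correct guessing also serves as the privacy criterion in~\cite{ADAL19}. For repeated use of a \emph{fixed} channel, Chernoff information is known to govern the error probability~\cite{KH95} and many leakage measures~\cite{WWIS20,TVC24}. Those results do not give a converse here, because the channels may vary from response to response and with $n$. Li, Oechtering and G\"und\"uz~\cite{LOG18} optimize a Chernoff exponent over time-varying policies for two hypotheses under a distortion constraint, and our Lemma~\ref{lem:overlap}(i) is a convexity argument of the same kind. To go beyond exponents we use Hoeffding's comparison of heterogeneous and identical Bernoulli trials~\cite{H56}, and a lattice expansion in the manner of Bahadur and Ranga Rao~\cite{BR60}.

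Section~\ref{sec:prelim} contains the model and tools. The limit is found in Section~\ref{sec:limit} and the rate of convergence in Section~\ref{sec:rate}. Section~\ref{sec:finer} refines the latter in two realms. Section~\ref{sec:fixed} shows that dependence of the scheme on $n$ can be necessary, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $X$ have a positive pmf $P_X$ on a finite set $\cX$, and let $f$ map $\cX$ onto $\cZ=\{0,\ldots,k-1\}$, $k\ge2$. Let $x_i^*$ maximize $P_X$ on $f^{-1}(i)$, put $p_i=P_X(x_i^*)$, and label $\cZ$ so that
\[
p_0\ge p_1\ge\cdots\ge p_{k-1}>0.
\]

\begin{definition}[\cite{NN19}]
A \emph{$\rho$-recoverable query response} ($\rho$-QR) is a stochastic matrix $W:\cX\to\cZ$ with $W(f(x)|x)\ge\rho$ for all $x$. It is \emph{add-noise} if $W(\cdot|x)$ depends on $x$ only through $f(x)$. The \emph{$\rho$-privacy} for $n$ responses is
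\[
\pi_n(\rho)=1-\min_{W_1,\ldots,W_n}\ \sum_{z\in\cZ^n}\max_{x\in\cX}P_X(x)\prod_{t=1}^nW_t(z_t|x),
\]
the minimum being over $\rho$-QRs. It is attained, by compactness.
\end{definition}

For every $n$, $\pi_n(\rho)=1-p_0$ if $\rho\le1/k$, and $\pi_n(1)=1-\sum_ip_i$~\cite{NN19}. Hence \emph{we assume throughout that $1/k<\rho<1$}. Logarithms are natural, and $D(a\|b)$ is the divergence between Bernoulli pmfs with means $a$ and $b$. Asymptotic statements are for $n\to\infty$ with $P_X$, $f$, $\rho$ fixed. We write $\sim$ if a ratio tends to $1$, and $\asymp$ if it eventually stays between two positive constants.

A \emph{scheme} is a tuple $\mathbf V=(V_1,\ldots,V_n)$ of stochastic matrices $V_t:\cZ\to\cZ$ with all diagonal entries at least $\rho$. Set
\[
Q_i(z)=\prod_{t=1}^nV_t(z_t|i),\qquad S(\mathbf V)=\sum_{z\in\cZ^n}\max_{i\in\cZ}p_iQ_i(z),\qquad \bV=\frac1n\sum_{t=1}^nV_t.
\]
The following reduction is implicit in the proofs of~\cite{NN19}.

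\begin{lemma}
For every $n$, $\pi_n(\rho)=1-\min_{\mathbf V}S(\mathbf V)$, and add-noise $\rho$-QRs attain $\pi_n(\rho)$.
\end{lemma}
\begin{proof}
Given $W_1,\ldots,W_n$, restricting the maximum to $x_0^*,\ldots,x_{k-1}^*$ shows that the querier succeeds with probability at least $S(\mathbf V)$, where $V_t(\cdot|i)=W_t(\cdot|x_i^*)$. Given $\mathbf V$, the choice $W_t(\cdot|x)=V_t(\cdot|f(x))$ makes this probability equal to $S(\mathbf V)$.
\end{proof}

For $i\ne j$, define the \emph{overlap} of $i$ and $j$, and the \emph{exposure} of $j$ behind $i$, by
\[
\omega(i,j)=\sum_z\min\{p_iQ_i(z),p_jQ_j(z)\},\qquad
\xi(j,i)=\sum_z\big(p_jQ_j(z)-p_iQ_i(z)\big)^+=p_j-\omega(i,j).
\]
For every $T\subseteq\cZ^n$,
\begin{equation}\label{eq:event}
\omega(i,j)\le p_iQ_i(T)+p_jQ_j(T^c),\qquad \xi(j,i)\ge p_jQ_j(T)-p_iQ_i(T).
\end{equation}
The maximum of nonnegative numbers is at least their sum less the sum of their pairwise minima. So for every nonempty $L\subseteq\cZ$,
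\begin{equation}\label{eq:bonf}
S(\mathbf V)\ge\sum_z\max_{i\in L}p_iQ_i(z)\ge\sum_{i\in L}p_i-\sum_{i,j\in L:\,i<j}\omega(i,j).
\end{equation}

Let $N_A$ be the number of coordinates of $z$ that lie in $A\subseteq\cZ$, and write $N_j=N_{\{j\}}$. Under $Q_i$, $N_A$ is a sum of $n$ independent Bernoulli rvs and has mean $n\bV(A|i)$. Any such sum $N$, with mean $nw$, satisfies
\begin{align}
P(N>c)&\le P(\Bin(n,w)>c)&&\text{for integers }c\ge nw,\label{eq:h1}\\
P(N\ge n\vartheta)&\le e^{-nD(\vartheta\|w)}\le e^{-2n(\vartheta-w)^2}&&\text{for }w\le\vartheta\le1,\label{eq:h2}\\
P(N\ge s)&\le(nw)^s/s!&&\text{for integers }s\ge1.\label{eq:h3}
\end{align}
Here \eqref{eq:h1} is from~\cite{H56} (see also~\cite[Theorem 2.1]{TT19}), \eqref{eq:h2} is~\cite[Theorem 1]{H63}, and \eqref{eq:h3} is a union bound over sets of $s$ trials.

\begin{lemma}\label{lem:tail}
Let $N$ be a sum of $n$ independent Bernoulli rvs with mean at most $nw-d$, where $0<w<1$ and $d\ge0$. For every integer $c\ge nw$,
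\[
P(N>c)\le\exp\Big(-d\,\frac{c/n-w}{w(1-w)}\Big)P(\Bin(n,w)>c).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:h1} and the monotonicity of binomial tails, $P(N>c)\le P(\Bin(n,w-d/n)>c)$. The ratio of the pmfs of $\Bin(n,w-d/n)$ and $\Bin(n,w)$ at a point $l>c$ is
\[
\Big(1-\frac d{nw}\Big)^l\Big(1+\frac d{n(1-w)}\Big)^{n-l}\le\exp\Big(-d\,\frac{l/n-w}{w(1-w)}\Big).\qedhere
\]
\end{proof}

Our results are expressed through the binary channel with diagonal entries $u,v\in[0,1]$, $u+v\ge1$. Its Bayes error after $n$ uses, with prior weights $x,y$, and its Chernoff information are
\begin{align}
\Phi_n(x,y;u,v)&=\sum_{l=0}^n\binom nl\min\big\{xu^l(1-u)^{n-l},\ y(1-v)^lv^{n-l}\big\},\label{eq:Phi}\\
C(u,v)&=-\log\inf_{0<\lambda<1}g_\lambda(u,v),\qquad g_\lambda(u,v)=u^\lambda(1-v)^{1-\lambda}+(1-u)^\lambda v^{1-\lambda}.\nonumber
\end{align}
Note that $\Phi_n(x,y;u,v)=\Phi_n(y,x;v,u)$, $C(u,u)=D(0.5\|u)$ and $C(1,v)=-\log(1-v)$. The next two lemmas are proved in the appendices.

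\begin{lemma}\label{lem:Phi}
Fix $x,y>0$, $d,d'\ge0$ and $u,v\in(0,1)$ with $u+v>1$. Let $\theta\in(1-v,u)$ solve $D(\theta\|u)=D(\theta\|1-v)$, and put
\[
a_1=\frac{u(1-\theta)}{(1-u)\theta},\quad a_2=\frac{v\theta}{(1-v)(1-\theta)},\quad
\tilde x=x\exp\frac{d(u-\theta)}{u(1-u)},\quad \tilde y=y\exp\frac{d'(v+\theta-1)}{v(1-v)}.
\]
Then
\begin{equation}\label{eq:lattice}
\Phi_n\Big(x,y;u-\frac dn,v-\frac{d'}n\Big)\sim\frac{e^{-nC(u,v)}}{\sqrt{2\pi n\theta(1-\theta)}}\sum_{l\in\mathbb Z}\min\big\{\tilde xa_1^{l-n\theta},\ \tilde ya_2^{n\theta-l}\big\}.
\end{equation}
The series is $\asymp1$. A fixed increase of $\tilde x$ or of $\tilde y$ raises it by at least a positive constant independent of $n$.
\end{lemma}

\begin{lemma}\label{lem:overlap}
The function $C$ is symmetric, convex, lower semicontinuous, nondecreasing in each argument, and positive for $u+v>1$. If $u,v<1$, $u+v>1$ and $v'>v$, then $C(u,v')>C(u,v)$. Moreover, the following hold for $i\ne j$ and $A\subseteq\cZ$.

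(i) If $\bV(A|i)\ge u$, $\bV(A^c|j)\ge v$ and $u+v\ge1$, then $\omega(i,j)\le e^{-nC(u,v)}$. For $u=v=1-\eta$ this is at most $(4\eta)^{n/2}$.

(ii) Fix $u,v,d,d'$ as in Lemma~\ref{lem:Phi}, and put $u_n=u-d/n$, $v_n=v-d'/n$. There is $\gamma>0$ such that, for all large $n$ and all $\eta\ge0$, every scheme with $\bV(A|i)\ge u_n$ and $\bV(A^c|j)\ge v_n+\eta$ has
\[
\omega(i,j)\le\big(1-\gamma\min\{1,n\eta\}\big)\,\Phi_n(p_i,p_j;u_n,v_n).
\]
\end{lemma}

\section{The Limit of $\rho$-Privacy}\label{sec:limit}

Set
\[
m=\Big\lfloor\frac1\rho\Big\rfloor,\qquad q=\Big\lceil\frac km\Big\rceil\ge2,\qquad S^*=\sum_{s=0}^{q-1}p_{sm},\qquad \Delta_n=\pi_n(\rho)-(1-S^*).
\]

\begin{theorem}\label{thm:limit}
Let $h=((m+1)\rho-1)/m>0$. For every $n\ge1$,
\[
0\le\Delta_n\le(m+2)\,S^*e^{-nh^2/2}.
\]
In particular, $\lim_n\pi_n(\rho)=1-S^*$.
\end{theorem}

\noindent\textit{Remarks}:

(i) The bound on $\Delta_n/S^*$ does not involve $k$ or $P_X$.

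(ii) For $\rho\le0.5$, the upper bound on $\pi_n(\rho)$ in~\cite[Theorem 4]{NN19} is $1-\max\{p_0,\rho\sum_ip_i\}$. Now $S^*>p_0$ and $S^*\ge\frac1m\sum_ip_i\ge\rho\sum_ip_i$. Thus that bound equals the limit exactly when $\rho=1/m$, $m$ divides $k$, and $p_i$ is constant on each set $\{sm,\ldots,sm+m-1\}$. In that case $\Delta_n=0$ for all $n$.

\begin{proof}
\textit{Converse}: If $nh<2$, then $nh^2/2<1$, and the bound exceeds the trivial bound $S^*$. So let $nh\ge2$ and fix a scheme. Put $\sigma=(1-\rho)/m=\rho-h$ and $\vartheta=\rho-h/2$. A row of $\bV$ has off-diagonal mass at most $m\sigma$, so at most $m-1$ of its off-diagonal entries exceed $\sigma$.

For $s=0,\ldots,q-1$, let $i_s$ be the smallest symbol not yet deleted, and then delete $i_s$ and all $j$ with $\bV(j|i_s)>\sigma$. A step deletes at most $m$ symbols. Hence $i_s$ exists and $i_s\le sm$.

Let the querier choose the last $i_s$ for which $N_{i_s}\ge n\vartheta$, and an arbitrary symbol if there is none. Under $Q_{i_s}$, the event $N_{i_s}<n\vartheta$ has probability at most $e^{-nh^2/2}$, by \eqref{eq:h2} applied to $n-N_{i_s}$. For $s'>s$ we have $w_{s'}:=\bV(i_{s'}|i_s)\le\sigma$. The function $w\mapsto e^{-nD(\vartheta\|w)}/w$ is nondecreasing on $(0,\sigma]$, since its logarithmic derivative is $\frac{n(\vartheta-w)}{w(1-w)}-\frac1w$ and $n(\vartheta-w)\ge1$. So by \eqref{eq:h2},
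\[
\sum_{s'>s}Q_{i_s}(N_{i_{s'}}\ge n\vartheta)\le\sum_{s'>s}\frac{w_{s'}}\sigma\,e^{-nD(\vartheta\|\sigma)}\le me^{-nh^2/2}.
\]
The choice is therefore correct under $Q_{i_s}$ with probability at least $1-(m+1)e^{-nh^2/2}$. As $p_{i_s}\ge p_{sm}$, we get $S(\mathbf V)\ge S^*\big(1-(m+1)e^{-nh^2/2}\big)$.

\textit{Achievability}: This is the block scheme of~\cite[Theorem 6]{NN19}. Cut $\cZ$ into consecutive blocks of size $m$, the last possibly shorter, and respond uniformly on the block containing $f(X)$. Then $S(\mathbf V)=S^*$.
\end{proof}

\section{Rate of Convergence}\label{sec:rate}

For nonempty $A\subseteq\cZ$ let $p_A=\max_{i\in A}p_i$. Fix an element $\ell_A$ attaining this maximum. We call it the \emph{leader} of $A$, and call the other elements \emph{followers}.

If $\cP$ is a partition of $\cZ$ into blocks of size at most $m$, then the symbols $0,\ldots,sm$ meet at least $s+1$ blocks for each $s<q$. So the $(s+1)$th largest $p_A$ is at least $p_{sm}$, and
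\begin{equation}\label{eq:cost}
\sum_{A\in\cP}p_A\ge S^*.
\end{equation}

\begin{definition}
A partition of $\cZ$ into blocks of size at most $m$ is \emph{optimal} if equality holds in \eqref{eq:cost}. A \emph{pairing} $M$ of a partition is a set of disjoint unordered pairs of distinct blocks. Some blocks may be left unpaired.
\end{definition}

The partition into consecutive blocks is optimal, and every optimal partition has exactly $q$ blocks. Any two of its blocks satisfy $|A|+|B|>m$, since otherwise merging them would violate \eqref{eq:cost}. Thus $|A|\rho+|B|\rho>1$, and we may define
\begin{align}
E&=\min_{\cP\text{ optimal}}\ \min_{A\ne B\in\cP}C(|A|\rho,|B|\rho)\in(0,\infty],\nonumber\\
\tau&=\max\{\vartheta\in[\rho,1]:D(\vartheta\|\rho)\le E\}>\rho,\qquad
d_A=\frac{\rho(1-\rho)}{\tau-\rho}\sum_{j\in A}\log\frac{p_A}{p_j}.\label{eq:dA}
\end{align}
For $0\le\alpha\le1$ and large $n$, let
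\[
\Psi_n(\alpha)=\max_{\cP,M}\sum_{\{A,B\}\in M}\Phi_n\Big(p_A,p_B;\ |A|\rho-\frac{\alpha d_A}n,\ |B|\rho-\frac{\alpha d_B}n\Big),
\]
where the maximum is over optimal partitions and their pairings.

\begin{theorem}\label{thm:rate}
(i) For every $1/k<\rho<1$, $\ \lim_n-\frac1n\log\Delta_n=E$, with the convention $-\log0=\infty$.

(ii) If in addition $1/\rho$ is not an integer, then
\[
\pi_n(\rho)=1-S^*+(1+o(1))\,\Psi_n(1),\qquad \Psi_n(1)\asymp n^{-1/2}e^{-nE}.
\]
This expansion is attained by conditionally i.i.d.\ add-noise $\rho$-QRs whose common matrix may depend on $n$.
\end{theorem}

\noindent\textit{Remarks}:

(i) If $m$ divides $k$, then $E=D(0.5\|m\rho)$ for every $P_X$. The case $m=1$ is the exponent found in~\cite{NN19}. We have $E=\infty$ exactly when $m$ divides $k$ and $\rho=1/m$.

(ii) Let $m'=k-(q-1)m$. If the $p_i$ are distinct, the leaders of an optimal partition must be $0,m,2m,\ldots$, which forces consecutive blocks. Then $E=C(m\rho,m'\rho)$. If the $p_i$ are all equal, every partition into $q$ blocks of size at most $m$ is optimal. Monotonicity, symmetry and convexity of $C$ then give
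\[
E=C\Big(\Big\lceil\frac{m+m'}2\Big\rceil\rho,\ \Big\lfloor\frac{m+m'}2\Big\rfloor\rho\Big).
\]

(iii) Let $f$ be the identity, $P_X=(0.5,0.3,0.2)$ and $\rho=0.4$. The bounds of~\cite{NN19} give $0.3\le\pi_n(\rho)\le0.5$. Here $E\approx0.0247$, $\tau\approx0.51$ and $d=d_{\{0,1\}}\approx1.11$, and the theorem gives
\[
\pi_n(\rho)-0.3\sim\Phi_n(0.5,\,0.2;\ 0.8-d/n,\ 0.4).
\]

\smallskip
When $1/\rho$ is not an integer, $|A|\rho<1$ for all blocks. Lemma~\ref{lem:Phi} then gives $\Psi_n(\alpha)\asymp n^{-1/2}e^{-nE}$ for each $\alpha$. The remaining assertions are proved in the next two subsections.

\subsection{Converse}\label{sec:conv}

Each converse from here on amounts to an inequality for all large $n$. If it failed for infinitely many $n$, we could pick among these a subsequence along which the matrices $\bV$ of optimal schemes converge. It is therefore enough to argue along such a subsequence. Optimal schemes have $S(\mathbf V)=S^*-\Delta_n\le S^*$, so the following lemma applies to them.

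\begin{lemma}\label{lem:struct}
Consider schemes with $S(\mathbf V)\le S^*$ and $\bV\to U$ along an infinite set of values of $n$. Let $\cP$ be the partition of $\cZ$ into classes of equal rows of $U$, and let $\Omega$ be the sum of $\omega(i,j)$ over all pairs lying in different blocks. Along this set the following hold.

(i) $\cP$ is optimal, $U(A|i)\ge|A|\rho$ for $i\in A\in\cP$, and $\limsup\frac1n\log\Omega\le-E$.

(ii) For every $A\in\cP$, $\ \limsup n\big(|A|\rho-\bV(A|\ell_A)\big)\le d_A$.

(iii) Let $m\rho<1$, and let $M$ consist of the pairs of distinct blocks with
\begin{equation}\label{eq:link}
U(B|\ell_A)=1-|A|\rho,\qquad U(A|\ell_B)=1-|B|\rho.
\end{equation}
Then $M$ is a pairing, and for some $E'>E$ we have $\omega(\ell_A,\ell_B)=O(e^{-nE'})$ whenever $\{A,B\}\notin M$.
\end{lemma}

\begin{proof}
(i) For $i,j\in A$, $U(j|i)=U(j|j)\ge\rho$. Hence $U(A|i)\ge|A|\rho$ and $|A|\le m$. If $i,j$ lie in different blocks, some $H\subseteq\cZ$ has $U(H|i)+U(H^c|j)>1$, so $\omega(i,j)\to0$ by Lemma~\ref{lem:overlap}(i). Applying \eqref{eq:bonf} to the leaders gives $S^*\ge\sum_Ap_A-o(1)$, so $\cP$ is optimal.

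For $i\in A$ and $j\in B\ne A$, we have $U(A^c|j)\ge|B|\rho$. Lemma~\ref{lem:overlap}(i), with the lower semicontinuity and monotonicity of $C$, yields
\begin{equation}\label{eq:cross}
\liminf-\tfrac1n\log\omega(i,j)\ge C\big(|A|\rho,U(A^c|j)\big)\ge C(|A|\rho,|B|\rho)\ge E.
\end{equation}

(ii) Let $j$ be a follower in $A$. Applying \eqref{eq:bonf} to the leaders together with $j$ gives $S^*\ge S^*+\xi(j,\ell_A)-\Omega$, that is,
\begin{equation}\label{eq:hidden}
\xi(j,\ell_A)\le\Omega.
\end{equation}
Suppose that $n\bV(j|\ell_A)\le n\rho-d$ infinitely often, where $d>\frac{\rho(1-\rho)}{\tau-\rho}\log\frac{p_A}{p_j}$. Choose $\vartheta\in(\rho,\tau)$ so close to $\tau$ that
\[
\kappa:=p_j-p_A\exp\Big(-d\,\frac{\vartheta-\rho}{\rho(1-\rho)}\Big)>0.
\]
Let $c=\lceil n\vartheta\rceil$ and $T=\{N_j>c\}$. Since $V_t(j|j)\ge\rho$ for each $t$, we have $Q_j(T)\ge P(\Bin(n,\rho)>c)$. Bound $Q_{\ell_A}(T)$ by Lemma~\ref{lem:tail} with $w=\rho$. Then \eqref{eq:event} gives, infinitely often,
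\[
\xi(j,\ell_A)\ge\kappa\,P(\Bin(n,\rho)>c)=e^{-nD(\vartheta\|\rho)+o(n)}.
\]
As $D(\vartheta\|\rho)<D(\tau\|\rho)\le E$, this contradicts \eqref{eq:hidden} and part (i). Hence
\[
\limsup n\big(\rho-\bV(j|\ell_A)\big)\le\frac{\rho(1-\rho)}{\tau-\rho}\log\frac{p_A}{p_j}.
\]
Sum over the followers and use $\bV(\ell_A|\ell_A)\ge\rho$.

(iii) We have $U(A^c|\ell_A)\le1-|A|\rho$, and the right side is positive. So at most one block $B$ satisfies \eqref{eq:link} with a given $A$. If $\{A,B\}\notin M$, we may assume that $U(A|\ell_B)<1-|B|\rho$. Then $U(A^c|\ell_B)>|B|\rho$, and the second inequality in \eqref{eq:cross} is strict by Lemma~\ref{lem:overlap}.
\end{proof}

For optimal schemes, \eqref{eq:bonf} applied to the leaders gives
\begin{equation}\label{eq:leaders}
\Delta_n\le\sum_{\{A,B\}\subseteq\cP}\omega(\ell_A,\ell_B)\le\Omega,
\end{equation}
which proves the converse half of Theorem~\ref{thm:rate}(i).

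Now let $m\rho<1$ and $\epsilon>0$. By Lemma~\ref{lem:struct}(ii), eventually $\bV(A|\ell_A)\ge|A|\rho-(d_A+\epsilon)/n$ for every block. Also $\bV(A^c|\ell_B)\ge\bV(B|\ell_B)$ for $B\ne A$. Use Lemma~\ref{lem:overlap}(ii) with $\eta=0$ on the pairs in $M$, and Lemma~\ref{lem:struct}(iii) on the other pairs. Then
\begin{equation}\label{eq:upper}
\Delta_n\le\sum_{\{A,B\}\in M}\Phi_n\Big(p_A,p_B;\ |A|\rho-\frac{d_A+\epsilon}n,\ |B|\rho-\frac{d_B+\epsilon}n\Big)+O(e^{-nE'}).
\end{equation}
The addition of $\epsilon$ multiplies each $\tilde x$ and $\tilde y$ in \eqref{eq:lattice} by at most $e^{K\epsilon}$, with $K$ depending only on $\rho$. So $\Delta_n\le(e^{K\epsilon}+o(1))\Psi_n(1)$. Since $\epsilon$ is arbitrary, $\limsup\Delta_n/\Psi_n(1)\le1$.

\subsection{Achievability}\label{sec:ach}

Fix $0\le\alpha<1$, an optimal partition $\cP$ and a pairing $M$. We use the same matrix $V$ for all $n$ responses. In an unpaired block $A$, every row is uniform on $A$. For a paired block $A$ and $j\in A$, put
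\[
\delta_j=\frac\alpha n\,\frac{\rho(1-\rho)}{\tau-\rho}\log\frac{p_A}{p_j},\qquad u_A=\sum_{j\in A}(\rho-\delta_j)=|A|\rho-\frac{\alpha d_A}n.
\]
If $B$ is the partner of $A$, the rows of the leader and of a follower $j\in A$ are
\[
V(i|\ell_A)=\begin{cases}\rho-\delta_i,&i\in A,\\ (1-u_A)(\rho-\delta_i)/u_B,&i\in B,\\ 0,&\text{otherwise,}\end{cases}
\qquad
V(i|j)=\begin{cases}\rho,&i=j,\\[1mm] \dfrac{1-\rho}{1-\rho+\delta_j}\,V(i|\ell_A),&i\ne j.\end{cases}
\]
For large $n$, this is a stochastic matrix with diagonal entries at least $\rho$.

The rows of two paired leaders are proportional on $A$, and also on $B$. Their likelihood ratio is thus a function of $N_A$, and $\omega(\ell_A,\ell_B)=\Phi_n(p_A,p_B;u_A,u_B)$. Any other two leaders have rows with disjoint supports. Including a follower in the maximum that defines $S(\mathbf V)$ adds at most its exposure. Hence
\begin{equation}\label{eq:ach}
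S(\mathbf V)\le S^*-\sum_{\{A,B\}\in M}\Phi_n(p_A,p_B;u_A,u_B)+\sum_{A\in\cP}\ \sum_{j\in A\setminus\{\ell_A\}}\xi(j,\ell_A).
\end{equation}
A follower with the same row as its leader has exposure zero. The choice $\alpha=0$ therefore gives
\begin{equation}\label{eq:psi0}
\Delta_n\ge\Psi_n(0).
\end{equation}
If $E<\infty$, then $\Psi_n(0)\ge e^{-nE+o(n)}$, by Lemma~\ref{lem:Phi} or by the identity $\Phi_n(x,y;1,v)=\min\{x,y(1-v)^n\}$. This completes the proof of Theorem~\ref{thm:rate}(i).

Next let $0<\alpha<1$, and let $j$ be a follower in a paired block $A$ with $p_j<p_A$. On the common support of $Q_j$ and $Q_{\ell_A}$, uniformly in $z$,
\[
\log\frac{Q_j(z)}{Q_{\ell_A}(z)}=N_j\log\frac\rho{\rho-\delta_j}+(n-N_j)\log\frac{1-\rho}{1-\rho+\delta_j}
=\alpha\,\frac{N_j/n-\rho}{\tau-\rho}\,\log\frac{p_A}{p_j}+O\Big(\frac1n\Big).
\]
Fix $\vartheta$ with $\tau<\vartheta<\rho+(\tau-\rho)/\alpha$. For large $n$, the inequality $p_jQ_j(z)>p_AQ_{\ell_A}(z)$ forces $N_j\ge n\vartheta$. If $\vartheta>1$, as is the case when $\tau=1$, the exposure is zero. Otherwise it is at most $e^{-nD(\vartheta\|\rho)}$ by \eqref{eq:h2}, and $D(\vartheta\|\rho)>E$ by the definition of $\tau$.

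For $m\rho<1$, \eqref{eq:ach} with the best $\cP$ and $M$, together with Lemma~\ref{lem:Phi}, now gives
\[
S^*-S(\mathbf V)\ge(1-o(1))\Psi_n(\alpha)\ge\big(e^{-K'(1-\alpha)}-o(1)\big)\Psi_n(1),
\]
with $K'$ independent of $\alpha$. Letting $\alpha\to1$ slowly enough with $n$ completes the proof of Theorem~\ref{thm:rate}(ii).\hfill$\square$

\section{Finer Results in Two Realms}\label{sec:finer}

\subsection{Realm $0.5<\rho<1$}

Here $m=1$, all blocks are single symbols, and $e^{-E}=\beta:=2\sqrt{\rho(1-\rho)}$. Put
\[
\phi_n(x,y)=\Phi_n(x,y;\rho,\rho),\qquad \Sigma_n=\sum_{s=0}^{\lfloor k/2\rfloor-1}\phi_n(p_{2s},p_{2s+1}),\qquad R_n=p_{k-1}P(\Bin(n,\rho)\le1).
\]
The \emph{pair scheme} of~\cite[Theorem 5]{NN19} uses a binary symmetric channel with diagonal $\rho$ on each pair $\{2s,2s+1\}$. For odd $k$, its last row has $\rho$ at $k-1$ and $1-\rho$ at $0$.

\begin{theorem}\label{thm:high}
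Let $0.5<\rho<1$. There is $n_0=n_0(P_X,f,\rho)$ such that the following hold for $n\ge n_0$.

(i) If $k$ is even, then $\pi_n(\rho)=1-\sum_ip_i+\Sigma_n$, and the pair scheme is optimal.

(ii) If $k$ is odd, then
\[
\Sigma_n+R_n-n(1-\rho)^{n-2}\beta^n\ \le\ \pi_n(\rho)-\Big(1-\sum_ip_i\Big)\ \le\ \Sigma_n+R_n.
\]
\end{theorem}

\noindent\textit{Remarks}:

(i) For odd $k$, the pair scheme hides the symbol $k-1$ only on the all-zero sequence, so its privacy is $1-\sum_ip_i+\Sigma_n+p_{k-1}(1-\rho)^n$. It falls short of the optimum by $(1+o(1))\,p_{k-1}\,n\rho(1-\rho)^{n-1}$.

(ii) For even $k\ge4$, $n_0$ has to depend on $P_X$. Given $n$, suppose that $p_1\le p_0\big(\frac{1-\rho}{k-1}\big)^n$. Spreading mass $1-\rho$ evenly over the off-diagonal entries of row $0$ gives $S(\mathbf V)=p_0$. The pair scheme has $S(\mathbf V)\ge p_0+p_2$.

\begin{proof}
We first show that $\Psi_n(0)=\Sigma_n$. The function $\phi_n$ is symmetric and nonnegative. Each term of \eqref{eq:Phi} is supermodular in $(x,y)$, so
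\[
\phi_n(x,y)+\phi_n(x',y')\ge\phi_n(x,y')+\phi_n(x',y)\qquad\text{for }x\ge x',\ y\ge y'.
\]
Add a dummy symbol of weight $0$ if $k$ is odd, and extend a given pairing to all symbols. If it contains distinct pairs $\{0,i\}$ and $\{1,j\}$, replacing them by $\{0,1\}$ and $\{i,j\}$ does not lower the sum. Induction on the remaining symbols proves the claim.

\textit{Converse}: Take optimal schemes along a subsequence as in Lemma~\ref{lem:struct}, with pairing $M$, and let $b_n=n^{-1/2}\beta^n$. By \eqref{eq:psi0}, \eqref{eq:leaders}, Lemma~\ref{lem:overlap}(ii) with $d=d'=0$, and Lemma~\ref{lem:struct}(iii),
\[
\Psi_n(0)\le\Delta_n\le\sum_{\{i,j\}\in M}\phi_n(p_i,p_j)+o(b_n).
\]
By Lemma~\ref{lem:Phi}, the last sum would grow by at least a positive multiple of $b_n$ if a pair were added to $M$, or if a paired symbol were replaced by an unpaired one of larger weight. So neither change is possible. Thus $M$ covers $\cZ$ if $k$ is even. If $k$ is odd, it misses one symbol $r$, and $p_r=p_{k-1}$.

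Let $L$ be the set of paired symbols, and write $j'$ for the partner of $j$. Put
\[
G(z)=\max_{i\in L}p_iQ_i(z),\qquad \eta=\max_{j\in L}\bV\big(\{j,j'\}^c\,\big|\,j\big).
\]
By \eqref{eq:link}, $\eta\to0$. If $j$ attains the last maximum, then $\bV(\{j'\}^c|j)\ge\rho+\eta$. By Lemma~\ref{lem:overlap}(ii) with $A=\{j'\}$, the overlap $\omega(j',j)$ then falls short of $\phi_n(p_{j'},p_j)$ by at least a positive multiple of $b_n\min\{1,n\eta\}$. Every other pair in $M$ has overlap at most its value of $\phi_n$. Two symbols of $L$ in different pairs have overlap at most $(4\eta)^{n/2}$, by Lemma~\ref{lem:overlap}(i) with $A$ one of the two pairs. Since $\eta\to0$, this last bound is $o(b_n)\min\{1,n\eta\}$. Hence \eqref{eq:bonf} gives, for some $\gamma'>0$ and large $n$,
\begin{equation}\label{eq:G}
\sum_zG(z)\ge\sum_{i\in L}p_i-\Sigma_n+\gamma'b_n\min\{1,n\eta\}.
\end{equation}
For even $k$, this shows that $\Delta_n\le\Sigma_n$.

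For odd $k$, let $\omega^*=\sum_z\min\{G(z),p_rQ_r(z)\}$. Then $S(\mathbf V)=\sum_zG(z)+p_r-\omega^*$, so by \eqref{eq:psi0} and \eqref{eq:G},
\begin{equation}\label{eq:odd}
0\le\Delta_n-\Sigma_n\le\omega^*-\gamma'b_n\min\{1,n\eta\}.
\end{equation}
We have $\bV(r|i)\le\eta$ for $i\in L$. By Lemma~\ref{lem:overlap}(i) with $A=\{r\}$ and lower semicontinuity,
\[
\omega^*\le\sum_{i\in L}\omega(r,i)\le ke^{-nC(\rho,1-\eta)}\le(1-\rho)^ne^{o(n)}=o(b_n^2),
\]
the last step because $1-\rho<\beta^2$. Thus \eqref{eq:odd} forces $n\eta=o(b_n)$. On the other hand, \eqref{eq:h3} gives
\[
\omega^*\le p_rQ_r(N_r\le1)+\sum_{i\in L}p_iQ_i(N_r\ge2)\le R_n+(n\eta)^2.
\]
Eventually $(n\eta)^2\le\gamma'b_n\min\{1,n\eta\}$, and \eqref{eq:odd} yields $\Delta_n\le\Sigma_n+R_n$.

\textit{Achievability}: For even $k$, the pair scheme has $S(\mathbf V)=\sum_ip_i-\Sigma_n$. For odd $k$, let $r=k-1$ and $\delta=(1-\rho)^{n-1}$. Replace rows $0$ and $r$ of the pair scheme by the rows with nonzero entries
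\begin{gather*}
V(0|0)=\rho,\qquad V(1|0)=1-\rho-\delta,\qquad V(r|0)=\delta,\\
V(r|r)=\rho,\qquad V(i|r)=\frac{1-\rho}{1-\delta}\,V(i|0),\quad i=0,1.
\end{gather*}
On the support of $Q_r$, the ratio $Q_r/Q_0$ equals $\big(\frac{1-\rho}{1-\delta}\big)^n$ if $N_r=0$, and $\rho(1-\delta)^{-(n-1)}$ if $N_r=1$. Both are at most $1$ for large $n$. So $\xi(r,0)\le p_rQ_r(N_r\ge2)=p_r-R_n$.

The new row $0$ is entrywise at least $1-(1-\rho)^{n-2}$ times the old one, and $\phi_n(p_0,p_1)\le\beta^n$. Hence $\omega(0,1)\ge\phi_n(p_0,p_1)-n(1-\rho)^{n-2}\beta^n$. Rows in different pairs still have disjoint supports. As in \eqref{eq:ach},
\[
S(\mathbf V)\le\sum_ip_i-\Sigma_n-R_n+n(1-\rho)^{n-2}\beta^n.\qedhere
\]
\end{proof}

\subsection{Realm $\rho=1/m$ with $m$ dividing $k$}

Here $E=\infty$ and $\tau=1$, and all blocks of an optimal partition have size $m\ge2$. Call a block \emph{flat} if $p_i$ is constant on it. Let $\nu$ be the largest number of nonflat blocks in an optimal partition.

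\begin{theorem}\label{thm:div}
Let $\rho=1/m$, where $2\le m<k$ and $m$ divides $k$. If $\nu=0$, then $\Delta_n=0$ for all $n$. Otherwise
\[
\log\Delta_n=-\frac{n\log n}{\min\{\nu,2\}}+O(n).
\]
\end{theorem}

\begin{proof}
The case $\nu=0$ follows from the bounds of~\cite{NN19}, by Remark (ii) after Theorem~\ref{thm:limit}. Let $\nu\ge1$.

\textit{Converse}: Take optimal schemes along a subsequence as in Lemma~\ref{lem:struct}, and let $K=1+\max_Ad_A$, the maximum being over all $m$-subsets of $\cZ$. Eventually $\bV(A^c|\ell_A)\le K/n$ for every $A\in\cP$. Let $\eta$ be the maximum of $\bV(A^c|i)$ over flat blocks $A$ and $i\in A$, with $\eta=0$ if there are no flat blocks. By Lemma~\ref{lem:struct}(i), $\eta\to0$.

Let $L$ consist of the leaders of the nonflat blocks and all members of the flat blocks. Let $\Omega'$ be the sum of the overlaps between members of $L$ in different blocks. We claim that
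\begin{equation}\label{eq:flat}
0\le\Delta_n\le\Omega'-p_{k-1}\eta/m.
\end{equation}
For $\eta=0$ this follows from \eqref{eq:leaders}. Otherwise let $i\in A$ attain $\eta$. Since $\bV(A\setminus\{i\}|i)\le(m-1)\rho-\eta$, there are $j\in A\setminus\{i\}$ and $t$ with $V_t(j|i)\le\rho-\eta/m$. As $p_i=p_j$, the event $\{z_t=j\}$ in \eqref{eq:event} gives $\xi(j,i)\ge p_{k-1}\eta/m$. Applying \eqref{eq:bonf} to $i$, $j$ and the leaders of the other blocks proves \eqref{eq:flat}.

By Lemma~\ref{lem:overlap}(i), $\Omega'\le k^2(4\max\{\eta,K/n\})^{n/2}$. Since $\eta\to0$, \eqref{eq:flat} gives $\eta=O(2^{-n})$. Thus eventually $\eta\le K/n$ and $\Delta_n\le k^2(4K/n)^{n/2}$.

If $\nu=1$, each term $\omega(i,j)$ of $\Omega'$ has one index, say $j$, in a flat block $B$, while $\bV(B|i)\le K/n$. By \eqref{eq:event} and \eqref{eq:h3},
\[
\omega(i,j)\le Q_i(N_B\ge n-1)+Q_j(N_{B^c}\ge2)\le\frac{K^{n-1}}{(n-1)!}+(n\eta)^2.
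\]
Eventually $k^2(n\eta)^2\le p_{k-1}\eta/m$, so \eqref{eq:flat} gives $\Delta_n\le k^2K^{n-1}/(n-1)!$.

\textit{Achievability}: Use the scheme of Section~\ref{sec:ach} with $\alpha=1/2$ and a single pair $\{A,B\}$. Choose $A$ nonflat, and $B$ nonflat too if $\nu\ge2$. Since $\tau=1$, all exposures vanish for large $n$, and
\[
\Delta_n\ge\Phi_n\Big(p_A,p_B;\ 1-\frac{d_A}{2n},\ 1-\frac{d_B}{2n}\Big).
\]
By \eqref{eq:dA}, $d_A>0$, so the term $l=0$ of \eqref{eq:Phi} equals $n^{-n}e^{O(n)}$. If also $d_B>0$, the term $l=\lfloor n/2\rfloor$ equals $n^{-n/2}e^{O(n)}$.
\end{proof}

\section{Inadequacy of a Fixed Query Response}\label{sec:fixed}

By \eqref{eq:psi0}, repetitions of one matrix that does not depend on $n$ attain the exponent $E$. They need not attain the constant in Theorem~\ref{thm:rate}(ii).

\begin{proposition}
Let $1/k<\rho<0.5$, let $1/\rho$ not be an integer, and let the $p_i$ be distinct. There is $\zeta<1$ such that every stochastic matrix $V$ with diagonal entries at least $\rho$ satisfies
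\[
\limsup_n\frac{S^*-S(V,\ldots,V)}{\Delta_n}\le\zeta.
\]
\end{proposition}

\begin{proof}
Only those $n$ with $S(V,\ldots,V)\le S^*$ matter. If there are infinitely many, Lemma~\ref{lem:struct} applies with $\bV=U=V$, so $\bV(A|\ell_A)\ge|A|\rho$ for each block. The derivation of \eqref{eq:upper}, with $d=d'=0$ in Lemma~\ref{lem:overlap}(ii), gives $S^*-S(V,\ldots,V)\le(1+o(1))\Psi_n(0)$. Every pair of blocks includes a block $A$ of size $m\ge2$, and $d_A>0$ for it. The last assertion of Lemma~\ref{lem:Phi} therefore gives $\zeta:=\limsup\Psi_n(0)/\Psi_n(1)<1$. Now apply Theorem~\ref{thm:rate}(ii).
\end{proof}

\section{Discussion}\label{sec:disc}

The questions of~\cite{NN19} on multiple responses have the following answers. Responses that are not add-noise never help. For $1/k<\rho\le0.5$ the block scheme is optimal in the limit. Apart from the case $\nu=0$ of Theorem~\ref{thm:div}, it is outperformed for every large $n$, and the upper bound of~\cite{NN19} exceeds the limit. For $0.5<\rho<1$ and large $n$, the pair scheme is optimal precisely when $k$ is even.

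Two matters are not settled here. When $1/\rho$ is an integer, the rows of a full block sit at the boundary of the simplex and Lemma~\ref{lem:Phi} does not apply, so we have not found $\Delta_n$ up to a factor $1+o(1)$ in general. Also, we have not found $\pi_n(\rho)$ for small $n\ge2$, and our compactness argument gives no explicit value of $n_0$ in Theorem~\ref{thm:high}. Remark (ii) after that theorem shows that optimal schemes for small $n$ can be quite unlike those for large $n$.

\appendices

\section{Proof of Lemma~\ref{lem:Phi}}

The common value of $D(\theta\|u)$ and $D(\theta\|1-v)$ is $C(u,v)$~\cite[Section 11.9]{CT06}. Also $a_1,a_2>1$, because $1-v<\theta<u$. Factoring out $\theta^l(1-\theta)^{n-l}$ shows that the $l$th term of the sum on the left of \eqref{eq:lattice} equals
\begin{equation}\label{eq:term}
e^{-nC(u,v)}\,P(\Bin(n,\theta)=l)\,\min\big\{x\chi_{n,l}\,a_1^{l-n\theta},\ y\chi'_{n,l}\,a_2^{n\theta-l}\big\},
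\end{equation}
where
\[
\chi_{n,l}=\Big(1-\frac d{nu}\Big)^l\Big(1+\frac d{n(1-u)}\Big)^{n-l},\qquad
\chi'_{n,l}=\Big(1+\frac{d'}{n(1-v)}\Big)^l\Big(1-\frac{d'}{nv}\Big)^{n-l}.
\]
For large $n$, these two factors lie between positive constants for all $0\le l\le n$. By Stirling's formula, $\sqrt{2\pi n\theta(1-\theta)}\,P(\Bin(n,\theta)=l)$ is bounded above uniformly in $n$ and $l$. For fixed $J$, these three quantities tend to $\tilde x/x$, $\tilde y/y$ and $1$, respectively, uniformly on $|l-n\theta|\le J$.

On either side of \eqref{eq:lattice}, the terms with $|l-n\theta|>J$ total at most a constant times $\min\{a_1,a_2\}^{-J}n^{-1/2}e^{-nC(u,v)}$. The series is bounded above by two geometric series, and below by its term $l=\lfloor n\theta\rfloor$, so it is $\asymp1$. Letting $n\to\infty$ and then $J\to\infty$ proves \eqref{eq:lattice}.

Finally, let $\tilde x$ be raised to $\tilde x'$, and choose $J$ with $\tilde x'a_1^{-J}\le\tilde ya_2^J$. No term of the series decreases, and the term with $-J-1<l-n\theta\le-J$ increases by at least $(\tilde x'-\tilde x)a_1^{-J-1}$. The case of $\tilde y$ is symmetric.\hfill$\square$

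\section{Proof of Lemma~\ref{lem:overlap}}

For $0<\lambda<1$, $g_\lambda$ is continuous and concave on $[0,1]^2$, and $g_\lambda(u,v)=g_{1-\lambda}(v,u)$. So $C=\sup_\lambda(-\log g_\lambda)$ is symmetric, convex and lower semicontinuous. For fixed $u$, $g_\lambda(u,\cdot)$ is strictly concave with maximum $1$ at $1-u$, hence strictly decreasing on $[1-u,1]$. This gives monotonicity and positivity of $C$. If $u,v<1$ and $u+v>1$, then $g_\lambda(u,v)<1$, while $g_\lambda(u,v)\to1$ as $\lambda\to0$ or $\lambda\to1$. The infimum is then attained at some $\lambda\in(0,1)$, and this $\lambda$ gives $C(u,v')>C(u,v)$ for $v'>v$.

(i) Replacing each $z_t$ by the indicator of $z_t\in A$ cannot decrease the overlap. Use $\min\{a,b\}\le a^\lambda b^{1-\lambda}$ and $p_i,p_j\le1$, then the arithmetic-geometric mean inequality with concavity, and finally monotonicity:
\[
\omega(i,j)\le\prod_{t=1}^ng_\lambda\big(V_t(A|i),V_t(A^c|j)\big)\le g_\lambda\big(\bV(A|i),\bV(A^c|j)\big)^n\le g_\lambda(u,v)^n.
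\]
Take the infimum over $\lambda$. For the last assertion of (i), take $\lambda=1/2$.

(ii) In \eqref{eq:Phi} with parameters $u_n,v_n$, the ratio of the first entry of the minimum to the second increases with $l$. By \eqref{eq:term}, it crosses $1$ at $n\theta+O(1)$. So for an integer $c=n\theta+O(1)$,
\[
\Phi_n(p_i,p_j;u_n,v_n)=p_iP(\Bin(n,u_n)\le c)+p_jP(\Bin(n,1-v_n)>c).
\]
The second summand includes the term $l=c+1$. By \eqref{eq:term} and \eqref{eq:lattice}, it is at least a fixed fraction $\gamma_1>0$ of the total.

Since $1-v<\theta<u$, for large $n$ we have $n-c-1\ge n(1-u_n)$, and $c/n-(1-v_n)$ exceeds a positive constant. Apply Lemma~\ref{lem:tail} to $N_{A^c}$ under $Q_i$ with $w=1-u_n$ and $d=0$, and to $N_A$ under $Q_j$ with $w=1-v_n$ and $d=n\eta$. For a constant $\gamma_2>0$, this gives
\[
Q_i(N_A\le c)\le P(\Bin(n,u_n)\le c),\qquad Q_j(N_A>c)\le e^{-\gamma_2n\eta}P(\Bin(n,1-v_n)>c).
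\]
Now use \eqref{eq:event} with $T=\{N_A\le c\}$. As $1-e^{-\gamma_2n\eta}\ge(1-e^{-\gamma_2})\min\{1,n\eta\}$, the assertion holds with $\gamma=\gamma_1(1-e^{-\gamma_2})$.\hfill$\square$

\end{document}
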